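# DP-FedReplay: Central-Model Noise for Every Private Local Optimizer with a Near-Optimal Number of Replays

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets $S$ clients share one dose of privacy noise when each reports a single gradient. Large federated models are instead trained with many local steps of optimizers such as AdamW. The noise injected during these steps need not survive in the sum, and the effect of one record on the update is unknown. We propose DP-FedReplay, which restores shared noise for **every** differentially private local algorithm, treated as a black box. Each client reruns its algorithm, privately tests how much the results vary, and uploads their average with a $1/S$ share of Gaussian noise. Privacy requires no assumption on the loss, the data or the update rule. We also determine what this costs in computation. If one run has covariance $I_d$ and clients may run their algorithm $m$ times, the optimal squared error per coordinate of the sum, for one round at a fixed privacy budget, is

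$$\widetilde\Theta\Big(\min\Big\{S,\ 1+\frac Sm+\sqrt{\frac dm}+\frac d{m^2}\Big\}\Big).$$

As applications, we obtain central-model noise for local AdamW with a shared second moment, and a non-convex convergence guarantee under arbitrary heterogeneity.

## 1. Introduction

In Differentially Private Federated Learning (DPFL) with sample-level protection, clients train locally on clipped and noised gradients, and a server averages their updates. Liu et al. [1] showed empirically that the choice of local optimizer matters for large models. Their DP-FedAdamW runs local AdamW with a shared second moment and a correction toward the global descent direction. Like Noble et al. [2], they distinguish an observer of individual updates from an observer of aggregates, who should learn much less.

The distinction is worth a factor of $S$ in noise variance. With one SGD step per round, the clients' Gaussian noises add up, and the aggregate is as accurate as if a trusted curator held all the data [4]. Local training is a nonlinear function of its noise, so this argument no longer applies.

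**Challenges.** Recovering the gain for a general optimizer meets three obstacles. **(i) Unknown sensitivity.** Local training can erase its noise and magnify the influence of a record. **(ii) Privacy cost of measurement.** A client can study its optimizer by rerunning it, but composition charges for every run. **(iii) High dimension.** With $m\ll d$ runs, both the empirical covariance and the sampling error look much larger than the true sensitivity. We therefore ask: **can every private local optimizer be aggregated with central-model noise, and how much computation does this take?**

The answer is yes, and the cost can be determined up to logarithmic factors. We call an independent rerun of the local algorithm a *replay*.

**Our contributions** are the following.

- **A black-box protocol.** DP-FedReplay is $(\varepsilon,\delta)$-DP over all $T$ rounds whenever one local run is private at a level logarithmically below $\varepsilon$ (Theorem 3). Its noise adapts to the variability of the runs on the actual data (Theorem 1).
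- **The optimal trade-off between noise and replays.** A matching lower bound holds even for a trusted curator who sees all replays (Theorem 4). For large $S$, reaching the noise of a single client takes $\widetilde\Theta(d+S)$ replays.
- **Consequences for optimization.** Sharing the second moment makes local AdamW stable enough to receive central-model noise (Corollary 1). A drift-corrected local solver converges on non-convex losses without a heterogeneity bound (Theorem 2).

## 2. Related work

**Table 1.** One round of private aggregation, in units where one private run has covariance $I_d$. Logarithmic factors are omitted.

| Method | Local optimizer | Runs per client | Squared error per coordinate |
|---|---|---|---|
| Shared noise [4] | One SGD step | 1 | $1$ |
| Local accounting only | Any | 1 | $S$ |
| Clipping the whole update [6] | Any | 1 | Squared norm of the update |
| **DP-FedReplay** | **Any** | $m$ | $1+S/m+\sqrt{d/m}+d/m^2$ |

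**DPFL with aggregation.** Distributed noise generation [4] is usually implemented with secure aggregation [5]. Noble et al. [2] and Heikkilä [3] treat local steps by adding up the noise of all steps of all clients. Section 4 shows that this noise need not reach the sum, so we do not use their accounting. Murata and Suzuki [7] combine local steps with private variance reduction under smoothness assumptions.

**Privacy amplification.** Amplification by iteration or mixing [8, 9] requires contraction or a bounded diameter for all datasets. A recent black-box amplification lemma preserves constant correlation with a hidden direction [10]. Federated averaging needs an accurate estimate of the mean of the update.

**Data-dependent noise.** Our protocol follows the pattern of smooth sensitivity and propose-test-release [11, 12]. For an arbitrary black-box function of $n$ records, the number of evaluations can be $n^{\Omega(\log(1/\delta)/\varepsilon)}$ [13]. We avoid this cost because our black box is already private. Sensitivity sampling [14] and PAC privacy [15] also calibrate noise by simulation, but their guarantees are distributional.

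**Ideas we build on.** Nikolov and Tang [16] prove lower bounds from the fact that a private algorithm's covariance controls the movement of its mean. We use this fact as a certificate. Repeated sampling and random repetition counts appear in private selection and testing [17, 18], and we combine them with the sparse vector technique [19]. Diagonal deletion [20], Grothendieck's relaxation [21], and second-moment and Hermite calculations for likelihood ratios [22, 23] are established tools. To our knowledge, the black-box aggregation theorem and its replay complexity are new.

## 3. DPFL framework

There are $S$ clients, and client $i$ holds a dataset $D_i$ of $n$ records. Inputs are neighbors if one record of one client is replaced. Two laws are $(\varepsilon,\delta)$-*close* if $P(A)\le e^\varepsilon P'(A)+\delta$ for every event $A$, and likewise with $P$ and $P'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if neighbors give close output laws.

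In each of $T$ rounds, the public history specifies a randomized local algorithm for each client. One run on $D_i$ returns $X\in\mathbb R^d$ with law $P_i$. The server wants $\sum_i\mathbb E_{P_i}X$. A typical local algorithm takes $K$ steps using

$$g_k=\frac1n\sum_{z\in D_i}\operatorname{clip}_C\nabla F(\theta_{k-1};z)+\frac{\sigma C}{n}\,\xi_k,\qquad \xi_k\sim N(0,I). \tag{1}$$

The general results do not use this form and allow minibatches. DP-FedAdamW fits the model because each local run starts from broadcast quantities.

The adversary sees the sums of the uploaded vectors and all alarm bits defined below. Clients follow the protocol and keep their randomness secret, including their numbers of replays. We assume ideal secure aggregation and exact computation. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

## 4. Motivation and challenges

**Challenge 1: Local noise need not add up, and the sensitivity is unknown.** Consider SGD in one dimension with step size $\eta$. Give the target client a linear loss and all others the loss $\theta^2/(2\eta)$. While clipping is inactive, every step of the other clients erases their earlier noise. The sum then contains $K+S-1$ noise draws rather than $KS$.

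For AdamW, one step suffices. From zero moments and without a stabilizer, it moves by the sign of $g_1$. Clients with strong gradients have almost deterministic signs, so the sum reveals the target's sign. Fresh noise added after training avoids both problems, but it must be calibrated to the sensitivity of the entire local run.

**Challenge 2: Replays spend privacy.** By composition, a decision based on $m$ runs of an $\varepsilon_0$-DP algorithm can cost about $\varepsilon_0\sqrt m$. We need such a decision in every round.

**Challenge 3: Few replays look too noisy.** For $m\ll d$ samples from $N(M,I_d)$, the empirical covariance has norm about $d/m$. The squared error of the sample mean is also $d/m$. An ordinary sensitivity analysis therefore adds noise of variance $d/m$, which is polynomially suboptimal.

## 5. Methodology

Fix $\varepsilon,\delta\in(0,1)$, a replay parameter $m$, an initial scale $\Delta_0>0$, and a limit $H\ge1$ on the number of alarms. Let $\ell\ge\log(mSTH/\delta)$ be an integer, and let $\varepsilon_0$ be the privacy parameter of one local run. The symbols $c_0,c_1,c_2$ denote sufficiently large absolute constants.

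**Algorithm 1: DP-FedReplay**

Set $\Delta=\Delta_0$. Each client draws a secret $\nu_i\sim\operatorname{Lap}(1/(20\ell))$. In each round:

1. **Test.** Client $i$ draws a fresh $\nu\sim\operatorname{Lap}(1/(20\ell))$ and forms $20\ell$ independent batches. Each contains $\operatorname{Poisson}(me^{\nu_i+\nu})$ differences $W=X-X'$ of fresh replays. A batch *fires* if its statistic (3) exceeds $m^2\Delta^2$. The client raises an alarm if more than half of its batches fire.
2. **Adapt.** If any client raises an alarm, double $\Delta$, redraw every $\nu_i$, and return to step 1. Halt the $H$-th time this happens.
3. **Average.** Each client draws $m$ fresh replays and selects one with the most replays within distance $2m\Delta$. It projects all $m$ replays onto the ball of radius $4m\Delta$ around the selected one. Their average is $\widehat M_i$.
4. **Aggregate.** Each client uploads $\widehat M_i+N(0,\tau^2I/S)$, where $\tau=c_1\ell^2\sqrt T\,\Delta/\varepsilon$. The server receives the sum.

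With high probability, each test uses $O(m\ell)$ replays per client. Only the alarm bits add to the communication.

### 5.1 Spread certificate

Our response to **Challenge 1** starts from an elementary inequality. If $e^{-\varepsilon_0}\le dP'/dP\le e^{\varepsilon_0}$, then

$$\|\mathbb E_{P'}X-\mathbb E_PX\|\le(e^{\varepsilon_0}-1)\sup_{\|u\|=1}\mathbb E_P|\langle u,X-\mathbb E_PX\rangle|. \tag{2}$$

The right side depends only on the client's own dataset, yet it controls every neighbor.

For a batch $W_1,\dots,W_N$, let $G$ be its Gram matrix with the diagonal set to zero. Deleting the diagonal removes the spurious $d/m$ term. Define

$$\Psi=\max\Big\{\max_j\|W_j\|^2,\ \|G\|_F,\ \varepsilon_0^2\,\Gamma(G)\Big\},\qquad \Gamma(G)=\max_{\|u_j\|,\|v_k\|\le1}\sum_{j,k}G_{jk}\langle u_j,v_k\rangle. \tag{3}$$

Here $\Gamma$ is a semidefinite program of size $O(N)$. Write $\|G\|_{\infty\to1}$ for the same maximum over scalars $u_j,v_k\in[-1,1]$. Grothendieck's inequality gives $\|G\|_{\infty\to1}\le\Gamma(G)\le2\|G\|_{\infty\to1}$ [21].

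### 5.2 Random batch sizes

For **Challenge 2**, note that adding elements to a batch cannot decrease $\Psi$. Under Poisson sampling, changing one record therefore has no more effect than changing the sampling rate by a factor $e^{\pm2\varepsilon_0}$. Randomizing the rate hides this change. All tests together cost $O(H\ell\varepsilon_0)$.

### 5.3 Averaging under shared noise

For **Challenge 3**, we use the fact that the sampling error is long but points in an unpredictable direction. Gaussian noise hides it at a level determined by the Frobenius norm of its covariance, rather than the trace (Lemma 4). The first two entries of (3) certify this condition.

## 6. Theoretical analysis

**Assumption 1 (Local privacy).** For every history, each local algorithm is $(\varepsilon_0,\delta_0)$-DP, and

$$\varepsilon_0\le\frac{\varepsilon}{c_0H\ell},\qquad \delta_0\le e^{-5\ell},\qquad m\ge\varepsilon_0^{-4}.$$

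This assumption is in force in Sections 6.1 and 6.2. It concerns a single run and depends only logarithmically on $T$. All proofs are in the supplementary material.

### 6.1 Accuracy and convergence analysis

**Definition 1.** A law is $(r,R)$-*stable* if $\|\operatorname{Cov}X\|\le r^2$ and two independent draws satisfy $\Pr[\|X-X'\|>R]\le e^{-5\ell}$. Put

$$\Delta_*^2=\varepsilon_0^2\Big(r^2+\frac{rR}{\sqrt m}\Big)+\frac{R^2}{m^2}.$$

Every law with finite variance is stable for some $(r,R)$. The algorithm does not need to know these values.

**Theorem 1 (Accuracy).** Suppose $2^H\Delta_0\ge c_2\Delta_*$. With probability at least $1-\delta$, the following holds for as long as the laws encountered are $(r,R)$-stable. The protocol does not halt, and in every round the server receives

$$\sum_i\overline X_i+\tau Z+E,\qquad \tau\le\frac{c_1\ell^2\sqrt T}{\varepsilon}\max\{\Delta_0,c_2\Delta_*\}.$$

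Here $\overline X_i$ is the plain average of $m$ fresh replays, $Z$ is an independent standard Gaussian vector, and $\|E\|=O(S\ell R/m)$. If $\Delta_0\ge R/m$, then $E=0$.

A useful special case is an update that, on the actual data, is an $r$-Lipschitz function of standard Gaussian noise. The Gaussian Poincaré and concentration inequalities make it $(r,O(r\sqrt{d+\ell}))$-stable. Choose

$$m\ge d+S\varepsilon_0^{-4},\qquad H=1,\qquad \Delta_0=c_2\Delta_*=O(\varepsilon_0r). \tag{4}$$

Up to total variation $\delta$ over the whole run, the server's average is then conditionally unbiased. Its standard deviation in every direction is

$$O\big(\ell^2\varepsilon_0r\sqrt T/(S\varepsilon)\big). \tag{5}$$

We apply this to local AdamW with shared second moment $v_0=\bar v$, zero initial momentum $a_0$, and public alignment direction $\Delta_G$:

$$a_k=\beta_1a_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,$$

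$$\theta_k=(1-\eta\lambda)\theta_{k-1}-\eta\big(a_k/\sqrt{v_k}+\gamma\Delta_G\big).$$

This is the update of [1] without its bias corrections or stabilizer. Theorems 1 and 3 also apply when those are present.

**Corollary 1 (AdamW).** Suppose each client's average clipped gradient is $L$-Lipschitz on the actual data. Assume $\bar v\ge\underline v>0$ coordinatewise, $\beta_2^K\ge1/2$, $0\le\eta\lambda\le1$ and $8\eta KL\le\sqrt{\underline v}$. Take $\delta_0=e^{-5\ell}$ and a suitable $\sigma=\Theta(\sqrt{K\ell}/\varepsilon_0)$. Under (4), the deviation (5) is

$$\widetilde O\Big(\frac{\eta KC}{\sqrt{\underline v}}\cdot\frac{\sqrt T}{Sn\varepsilon}\Big).$$

The denominator contains the total number $Sn$ of records. Local accounting gives $\sqrt S\,n$ in its place.

We next give a complete optimization guarantee. Let $f_i$ be the empirical loss of client $i$, let $f=\frac1S\sum_if_i$, and let $F_0=f(\theta^0)-\inf f<\infty$.

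**Assumption 2 (Regularity of the actual data).** Per-sample gradients have norm at most $C$, and each $f_i$ is $L$-smooth.

Choose $L_*\in(0,2L]$ so that each $f_i+\frac{L_*}2\|\cdot\|^2$ is convex and each $\nabla(f_i-f)$ is $L_*$-Lipschitz. The choice $L_*=2L$ always works, so heterogeneity is unrestricted.

Each outer iteration uses two rounds of Algorithm 1. The first obtains an estimate $\hat g$ of $\nabla f(\theta)$. In the second, clients take $K=\lceil7L/L_*\rceil$ noisy gradient steps from $\theta$ on the drift-corrected objective of [24],

$$\phi_i(y)=f_i(y)+\langle\hat g-\nabla f_i(\theta),y\rangle+5L_*\|y-\theta\|^2.$$

The aggregated average of the endpoints is the next iterate. Following [25], we measure stationarity at the proximal point $\hat\theta=\arg\min_y\{f(y)+5L_*\|y-\theta\|^2\}$.

**Theorem 2 (Non-convex convergence).** Under Assumption 2 and (4), with $\varepsilon_0=\varepsilon/(c_0\ell)$ and $\delta_0=e^{-5\ell}$, with probability at least $0.9-\delta$,

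$$\frac1T\sum_{t<T}\|\nabla f(\hat\theta^t)\|^2=\widetilde O\Big(\frac{L_*F_0}{T}+\frac{C^2dT}{(Sn\varepsilon)^2}+\frac{C^2d}{(n\varepsilon)^2}\Big).$$

The first two terms are those of centralized private gradient descent, with $L_*$ in place of $L$. The last comes from the noise inside one local run and does not grow with $T$.

### 6.2 Privacy analysis

**Theorem 3 (Privacy guarantee).** For arbitrary local algorithms satisfying Assumption 1, the full sequence of aggregates and alarm bits produced by DP-FedReplay is $(\varepsilon,\delta)$-DP.

Neither stability nor Assumption 2 is needed. Unstable training can increase the noise or stop the protocol, but it cannot violate this guarantee.

### 6.3 Optimality analysis

**Theorem 4 (Lower bound).** Let $0<\varepsilon_0\le\varepsilon\le1/10$, $\delta\le\varepsilon$ and $0<\delta_0\le1/2$. Put $\mu=\varepsilon_0/\sqrt{2\log(1.25/\delta_0)}$. Consider a one-round protocol, possibly with a trusted curator, that accesses the data only through $m$ replays per client. Suppose that:

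1. it is $(\varepsilon,\delta)$-DP whenever the local algorithms are $(\varepsilon_0,\delta_0)$-DP;
2. whenever $P_i=N(M_i,I_d)$ for all $i$, its output is within $\alpha\sqrt d$ of $\sum_iM_i$ with probability at least $0.99$.

Then

$$\alpha^2=\Omega\Big(\frac Sm+\frac{\mu^2}{\varepsilon^2}\min\Big\{\frac S{\log 2d},\ 1+\sqrt{\frac dm}+\frac d{m^2}\Big\}\Big).$$

To compare the bounds, fix $\varepsilon\le1/10$ and $\delta\le\varepsilon/100$. Take $T=H=1$, $\varepsilon_0=\varepsilon/(c_0\ell)$, $\delta_0=e^{-5\ell}$ and $\Delta_0=c_2\Delta_*$. For all $(1,\widetilde O(\sqrt d))$-stable laws, including these Gaussians, Theorem 1 gives

$$\alpha^2=\widetilde O\big(1+S/m+\sqrt{d/m}+d/m^2\big).$$

Uploading a single run gives $\alpha^2=O(S)$, which also covers $m<\varepsilon_0^{-4}$. Together with Theorem 4, this proves the formula in the abstract up to powers of $\ell$ and $\log 2d$.

## 7. Conclusion

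Any sufficiently private local optimizer can be aggregated with central-model noise, because its own randomness certifies the sensitivity of its mean. We determined the number of replays this requires up to logarithmic factors.

The results are theoretical, and the constants are large. The protocol estimates the mean local update, so it retains any bias from clipping or local noise. The lower bound concerns one round and protocols that only replay the algorithm. It shows that a substantially cheaper method must exploit additional structure or additional access to the data.

---

# Supplementary Material

## A. Theoretical Analysis Details

### A.1 Notation and Standard Facts

A quantity is *negligible* if it is $O(e^{-5\ell})$. Assumption 1 implies $m\ge(c_0\ell)^4$. We use the following facts.

- **(F1)** Two $(a,\eta)$-close laws are each within total variation $\eta$ of two laws whose density ratio lies in $[e^{-a},e^a]$ [26].
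- **(F2)** For $a<1$, the laws $N(x,\tau^2I)$ and $N(x',\tau^2I)$ are $(a,\eta)$-close if $\tau\ge\|x-x'\|\sqrt{2\log(1.25/\eta)}/a$ [19]. For $K$ adaptive Gaussian queries, multiply the sensitivity by $\sqrt K$ [27].
- **(F3)** If independent centered vectors satisfy $\|U_j\|\le b$ and $\sum_j\mathbb E\|U_j\|^2\le b^2$, then $\Pr[\|\sum_jU_j\|>tb]\le2e^{-t}$ for $t\ge6$ [28].
- **(F4)** If a function on Gaussian space has Hermite components $h_k$ of degree $k$, then $\|\sum_kh_k\|_q^2\le\sum_k(q-1)^k\|h_k\|_2^2$ for $q\ge2$ [29].
- **(F5)** Independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le b$ satisfy $\mathbb E\|\sum_iA_i\|\le2\|\sum_i\mathbb EA_i\|+b\log d$ [30].

Represent each batch by a unit-rate Poisson process with independent marks $(X,X')$. The batch at rate $x$ consists of the marks arriving by time $x$. Let $\zeta\in(0,\infty]$ be the first time at which more than half of the $20\ell$ batches fire. Since $\Psi$ is monotone,

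$$\text{client } i \text{ raises an alarm}\iff \zeta\le me^{\nu_i+\nu}. \tag{6}$$

Each Laplace variable has absolute value at most $1/4$, except with probability $e^{-5\ell}$. In that case the rate in (6) lies in $[0.6m,1.7m]$.

At scale $\Delta$, put $\rho=m\Delta$ and $\overline W=W\mathbf 1\{\|W\|\le\rho\}$. Define

$$p=\Pr[\|W\|>\rho],\qquad \Sigma=\mathbb E\,\overline W\,\overline W^\top,\qquad \kappa=\sup_{\|u\|=1}\mathbb E|\langle u,\overline W\rangle|.$$

With $A=1000$, call the law *safe* if

$$p\le A/m,\qquad \|\Sigma\|_F\le Am\Delta^2,\qquad \varepsilon_0\kappa\le A\Delta.$$

### A.2 Main Lemmas

**Lemma 1 (Coupling).** If $e^{-\varepsilon_0}\le dP'/dP\le e^{\varepsilon_0}$, the corresponding times can be coupled so that $e^{-2\varepsilon_0}\zeta\le\zeta'\le e^{2\varepsilon_0}\zeta$.

*Proof.* In each process for $P$, divide the arrival time of the mark $(x,x')$ by $\frac{dP'}{dP}(x)\frac{dP'}{dP}(x')$. The Poisson mapping theorem shows that the result has intensity $dt\otimes P'\otimes P'$. Every time changes by a factor in $[e^{-2\varepsilon_0},e^{2\varepsilon_0}]$. The claim follows because $\Psi$ is monotone and does not depend on the order of the marks. ∎

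**Lemma 2 (Stable laws pass).** If $P$ is $(r,R)$-stable and $\Delta\ge c_2\Delta_*/2$, then $\zeta>1.7m$ except with negligible probability.

*Proof.* Consider a batch of size $N=2m$. Replace every difference longer than $R$ by zero. This changes the batch with probability at most $2me^{-5\ell}$. The resulting $W_j$ are symmetric and bounded by $R$. Their second-moment matrix has spectral norm at most $2r^2$ and Frobenius norm at most $\sqrt2\,rR$. Hence $\mathbb E\|G\|_F\le\sqrt2\,NrR$.

For a bounded set $\mathcal Z$ and an index set $I$, symmetrization and the contraction principle give

$$\mathbb E\sup_{z\in\mathcal Z}\sum_{j\in I}|\langle W_j,z\rangle|\le\sqrt2\,Nr\sup_{z\in\mathcal Z}\|z\|+2\,\mathbb E\sup_{z\in\mathcal Z}\Big\langle\sum_{j\in I}W_j,z\Big\rangle. \tag{7}$$

Condition on $(W_k)_{k\notin I}$ and take $\mathcal Z=\{\sum_{k\notin I}t_kW_k:|t_k|\le1\}$. The supremum on the left is $\|G_{I,I^c}\|_{\infty\to1}$. Applying (7) to $I^c$ and the unit ball gives

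$$\mathbb E\sup_{z\in\mathcal Z}\|z\|\le\sqrt2\,Nr+2\sqrt N R.$$

The last term of (7) has expectation

$$2\sum_{k\notin I}\mathbb E\Big|\Big\langle\sum_{j\in I}W_j,W_k\Big\rangle\Big|\le2\sqrt2\,N^{3/2}rR.$$

Because its diagonal is zero, $G$ is four times the average of the zero-padded blocks $G_{I,I^c}$ over uniformly random $I$. Therefore $\mathbb E\Gamma(G)=O(m^2r^2+m^{3/2}rR)$. Using $m\le\varepsilon_0^2m^{3/2}$, we get $\mathbb E\Psi=O(m^2\Delta_*^2)$.

For large $c_2$, Markov's inequality shows that the original batch fires with probability at most $0.1$. A batch at rate $1.7m$ has size at most $2m$ with probability at least $0.99$. Hoeffding's inequality over the $20\ell$ batches completes the proof. ∎

**Lemma 3 (Unsafe laws fail).** If $P$ is not safe, then $\zeta\le0.55m$ except with negligible probability.

*Proof.* We show that a batch of size $N=\lceil m/2\rceil$ fires with probability at least $0.9$. If $p>A/m$, it contains a difference longer than $\rho$ with probability at least $1-e^{-A/2}$.

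In the remaining cases we may use $\overline W$, since the original batch fires whenever the truncated one does. For a symmetric kernel $h$, let $U$ be its average over distinct pairs and let $h_1(w)=\mathbb Eh(w,\overline W)$. The usual variance formula gives

$$\operatorname{Var}U\le\frac4N\,\mathbb Eh_1^2+\frac4{N^2}\,\mathbb Eh^2.$$

Write $\varphi=\|\Sigma\|_F$.

Suppose $\varphi>A\rho^2/m$, and take $h(w,w')=\langle w,w'\rangle^2$. Then

$$\mathbb Eh=\varphi^2,\qquad \mathbb Eh_1^2\le\rho^2\varphi^3,\qquad \mathbb Eh^2\le\rho^4\varphi^2.$$

Thus $\operatorname{Var}U/(\mathbb EU)^2\le8/A+16/A^2$. By Chebyshev's inequality, with probability at least $0.9$ we have $\|G\|_F^2\ge m^2\varphi^2/16>\rho^4$.

Finally, suppose $\varphi\le Am\Delta^2$ and $\kappa>A\Delta/\varepsilon_0$. Let $s(w)=\operatorname{sign}\langle u,w\rangle$ for a maximizing $u$, so that $\|\mathbb E\,s(\overline W)\overline W\|=\kappa$. Take $h(w,w')=s(w)s(w')\langle w,w'\rangle$. Then

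$$\mathbb Eh=\kappa^2,\qquad \mathbb Eh_1^2\le\kappa^2\varphi,\qquad \mathbb Eh^2\le\varphi^2.$$

The same bound on the relative variance holds. With probability at least $0.9$, therefore, $\varepsilon_0^2\Gamma(G)\ge\varepsilon_0^2m^2\kappa^2/16>m^2\Delta^2$.

A batch at rate $0.55m$ has at least $N$ elements with probability at least $0.99$. Hoeffding's inequality again finishes the proof. ∎

**Lemma 4 (Gaussian noise hides sampling error).** Let $V=\sum_{j\le m}U_j$, where the $U_j$ are i.i.d. and centered, $\|U_j\|\le s$, and $\|\operatorname{Cov}V\|_F\le s^2$. Let $0<a\le1$ and $\tau\ge c\,\ell^{3/2}s/a$ for a sufficiently large constant $c$. Then $V+\tau Z$ and $\tau Z$ are $(a,\text{negligible})$-close, where $Z$ is an independent standard Gaussian vector.

*Proof.* Put $Q=\operatorname{Cov}V$, $q=4\ell$, $\lambda=(q-1)/\tau^2$ and $b=a/20$. Also put $\omega=1/(\lambda s^2)$, so that $\omega\ge c^2\ell^2/(4a^2)$. For an independent copy $U$ of $U_1$, define

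$$g(v)=\mathbb E\big[e^{\lambda\langle v,U\rangle}\mathbf 1\{\lambda\langle v,U\rangle>1\}\big].$$

Since $e^x\le1+x+x^2$ for $x\le1$, every fixed $v$ satisfies

$$\mathbb Ee^{\lambda\langle v,V\rangle}\le\exp\big(\lambda^2v^\top Qv+mg(v)\big). \tag{8}$$

Fact (F3), with bound $s^2$, applies both to $Q^{1/2}V$ and, conditionally on $U$, to $\langle V,U\rangle$. The first application gives $\Pr[\lambda\|Q^{1/2}V\|>b/2]\le2e^{-\omega b/2}$. The second gives $\Pr[\lambda\langle V,U\rangle>x]\le2e^{-\omega x}$ for $x\ge1$, and hence $\mathbb Eg(V)\le11e^{-\omega}$.

Let $\mathcal G$ be the set of $v$ for which the exponent in (8) is at most $b^2$. For large $c$, using $m\le e^\ell$,

$$\pi:=\Pr[V\notin\mathcal G]\le2e^{-\omega b/2}+22me^{-\omega}/b^2\le b^2e^{-5\ell}.$$

Let $\widetilde V,\widetilde V'$ be independent copies of $V$ conditioned on $\mathcal G$. By (8),

$$\mathbb Ee^{\lambda\langle\widetilde V,\widetilde V'\rangle}\le\frac{e^{b^2}}{1-\pi}\le1+4b^2.$$

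Let $\mathcal L$ be the density of $\widetilde V+\tau Z$ relative to $\tau Z$. By the generating function of the Hermite polynomials, its degree-$k$ component has squared norm $\mathbb E\langle\widetilde V,\widetilde V'\rangle^k/(k!\,\tau^{2k})$. Fact (F4) yields

$$\|\mathcal L-1\|_q^2\le\mathbb Ee^{\lambda\langle\widetilde V,\widetilde V'\rangle}-1\le(a/10)^2.$$

Both $\mathbb E(\mathcal L-e^a)_+$ and $\mathbb E(1-e^a\mathcal L)_+$ are therefore at most

$$\mathbb E\big[|\mathcal L-1|\,\mathbf 1\{|\mathcal L-1|>a/2\}\big]\le5^{-q}.$$

This proves closeness for $\widetilde V$. Removing the conditioning costs $O(\pi)$. ∎

**Lemma 5 (One round).** Suppose $P$ is safe and $e^{-\varepsilon_0}\le dP'/dP\le e^{\varepsilon_0}$. Put $a=\varepsilon/(10\sqrt{T\ell})$. The laws of $\widehat M+\tau Z$ under $P$ and $P'$ are $(a,\text{negligible})$-close.

*Proof.* By averaging over $X'$, there is a point $x_0$ with $P(\|X-x_0\|>\rho)\le p$. Let $Y$ be the projection of $X$ onto the ball $B(x_0,\rho)$.

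Under either law, a Chernoff bound shows that only $O(\ell)$ replays fall outside this ball, except with negligible probability. The others form a majority and are within $2\rho$ of one another. The selected center is therefore within $3\rho$ of $x_0$. Step 3 leaves this majority unchanged and maps the remaining replays into $B(x_0,7\rho)$. Writing $\overline Y$ for the average of the $m$ values of $Y$, we obtain

$$\|\widehat M-\overline Y\|=O(\ell\rho/m)=O(\ell\Delta). \tag{9}$$

Under $P$, we have $Y-Y'=\overline W$ except with probability $3p$, and always $\|Y-Y'\|\le2\rho$. Safety thus gives

$$2\|\operatorname{Cov}_PY\|_F\le\|\Sigma\|_F+15p\rho^2=O(m\Delta^2),$$

$$\sup_{\|u\|=1}\mathbb E_P|\langle u,Y-\mathbb E_PY\rangle|\le\kappa+6p\rho=O(\Delta/\varepsilon_0).$$

By (2), $\|\mathbb E_PY-\mathbb E_{P'}Y\|=O(\Delta)$. Moreover, $\operatorname{Cov}_{P'}Y\preceq e^{\varepsilon_0}\operatorname{Cov}_PY$. Under either law, Lemma 4 therefore applies to $\overline Y-\mathbb EY$ with $s=O(\Delta)$.

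Now add $\tau Z$ to each member of the sequence

$$\widehat M,\quad \overline Y,\quad \mathbb E_PY,\quad \mathbb E_{P'}Y,\quad \overline Y',\quad \widehat M',$$

where the last two are computed under $P'$. Consecutive laws are $(a/5,\text{negligible})$-close for large $c_1$. For the first and last pairs, condition on the replays and use (9) and (F2). For the middle pair use (F2), and for the other two use Lemma 4. Chaining the five comparisons proves the claim. ∎

### A.3 Proof of Theorem 1

There are at most $T+H$ tests per client. By (6), Lemmas 2 and 3, and a union bound, the following statements hold outside an event of probability $O(STHm^2e^{-5\ell})\le\delta$.

- A stable law causes no alarm when $\Delta\ge c_2\Delta_*/2$.
- Every upload comes from a safe law, and step 3 moves only $O(\ell)$ of its replays.
- For a stable law, all $m$ replays used in an upload are within $R$ of one another.

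The first statement gives $\Delta\le\max\{\Delta_0,c_2\Delta_*\}$. It also excludes an $H$-th alarm, which would occur at scale $2^{H-1}\Delta_0\ge c_2\Delta_*/2$.

Since the center is itself a replay, each projection moves a point by at most $R$. This gives the bound on $E$. If $m\Delta_0\ge R$, no point is moved. ∎

### A.4 Proof of Corollary 1

Fix one coordinate. Put $u_k=a_k/\sqrt{v_k}$ and $V_k=v_0+(1-\beta_2)\sum_{j\le k}g_j^2$, so that $v_k\ge V_k/2$. Norms of sequences are taken over all $K$ steps. Differentiation and Cauchy–Schwarz give

$$du_k=\frac{da_k}{\sqrt{v_k}}-\frac{a_k}{v_k}\,d\sqrt{v_k},\qquad |d\sqrt{v_k}|\le\sqrt{1-\beta_2}\,\|dg\|.$$

We also have

$$\frac{|a_k|}{v_k}\le2\sum_{j\le k}(1-\beta_1)\beta_1^{k-j}\frac{|g_j|}{V_j}.$$

Young's convolution inequality gives $\|da\|\le\|dg\|$ and

$$\sum_k\frac{a_k^2}{v_k^2}\le4\sum_j\frac{g_j^2}{V_j^2}\le\frac4{1-\beta_2}\sum_j\Big(\frac1{V_{j-1}}-\frac1{V_j}\Big)\le\frac4{(1-\beta_2)v_0}.$$

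Hence the map $g\mapsto u$, over all coordinates, is $4/\sqrt{\underline v}$-Lipschitz.

Compare two runs with noises $\xi$ and $\xi'$. Then $\|\theta_k-\theta_k'\|\le\eta\sqrt K\|u-u'\|$, and so

$$\|u-u'\|\le\frac4{\sqrt{\underline v}}\Big(\frac{\sigma C}n\|\xi-\xi'\|+\eta KL\|u-u'\|\Big).$$

The step-size condition lets us absorb the last term. The update is therefore $r$-Lipschitz in $\xi$, with $r=8\eta\sqrt K\sigma C/(n\sqrt{\underline v})$. Fact (F2) gives local privacy for the stated $\sigma$. Substitution into (5) proves the claim. ∎

### A.5 Proof of Theorem 2

Run Algorithm 1 for $2T$ rounds, and put $a=9L_*$. The function $\phi_i$ is $a$-strongly convex and $21L$-smooth. Gradient steps of size $\eta=1/(21L)$ contract by $1-\eta a$, and $3\le K\eta a\le4$.

Clip both per-sample gradients appearing in $\nabla\phi_i$. This is inactive on the actual data and gives sensitivity $4C/n$ on every dataset. By (F2), noise as in (1) with $\sigma=O(\sqrt{K\ell}/\varepsilon_0)$ ensures local privacy. By contraction, the endpoint is $r$-Lipschitz in the noise, where

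$$r^2=\frac{(\eta\sigma C/n)^2}{\eta a}=O\Big(\frac{\ell C^2}{a^2n^2\varepsilon_0^2}\Big).$$

In the gradient round, use the Gaussian mechanism on the average clipped gradient, divided by $a$. Its Lipschitz constant has the same order. By Theorem 1, at a cost of $\delta$ in probability we may analyze the process with plain averages and no alarms. In this process, $\varrho=\hat g-\nabla f(\theta)$ satisfies $\mathbb E\|\varrho\|^2=O(a^2d\tau^2/S^2)$.

Condition on $\theta$ and let $D=\|\hat\theta-\theta\|$. The optimality condition for $\hat\theta$ gives

$$\nabla\phi_i(\hat\theta)=\nabla(f_i-f)(\hat\theta)-\nabla(f_i-f)(\theta)+\varrho.$$

The minimizer $y_i$ of $\phi_i$ thus satisfies $\|y_i-\hat\theta\|\le D/9+\|\varrho\|/a$. Given $\hat g$, a noisy run ends at mean squared distance at most $e^{-6}\|\theta-y_i\|^2+dr^2$ from $y_i$. By Minkowski's inequality, the next iterate satisfies

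$$\big(\mathbb E\|\theta^+-\hat\theta\|^2\big)^{1/2}\le D/5+O\big(\sqrt d\,(r+\tau/S)\big).$$

Let $\Phi(\theta)=\min_y\{f(y)+5L_*\|y-\theta\|^2\}$. Using $y=\hat\theta$ in $\Phi(\theta^+)$ gives

$$\mathbb E\Phi(\theta^+)\le\Phi(\theta)-\tfrac52L_*D^2+O\big(L_*d\,(r^2+\tau^2/S^2)\big).$$

Sum over iterations and use $\|\nabla f(\hat\theta)\|=10L_*D$ and $\Phi(\theta^0)-\inf\Phi\le F_0$. Substituting $r$ and $\tau=O(\ell^2\sqrt T\varepsilon_0r/\varepsilon)$ gives the bound in expectation. Markov's inequality gives the stated probability. ∎

### A.6 Proof of Theorem 3

Fix neighbors that differ at client 1. We modify both executions by a small amount in total variation and then bound their likelihood ratio.

**Modified executions.** For each history, use (F1) to replace the two local laws by laws $P,P'$ with density ratio in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Client 1 uses $O((T+H)m\ell)$ replays except with probability $O(e^{-3\ell})$. The replacement therefore costs $O(e^{-3\ell})$.

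If $P$ is unsafe, Lemmas 1 and 3 give $\zeta,\zeta'\le0.6m$ except with negligible probability. By (6), both executions then raise an alarm. At unsafe histories we may thus replace both conditional laws of the aggregate by one common law.

At safe histories, Lemma 5 applies to the aggregate, since the other clients' averages are independent and identically distributed in the two executions. By (F1), replace the two conditional laws by laws with density ratio in $[e^{-a},e^a]$, where $a=\varepsilon/(10\sqrt{T\ell})$. All modifications together cost $O(e^{-3\ell})$.

The density of the view is now a product of the conditional densities of the aggregates and one factor for each client's alarm pattern. Among the alarm factors, only client 1's differs between the executions.

**Alarm factor.** Fix a view and an epoch, meaning a maximal sequence of tests with the same $\nu_1$. For a test in this epoch, let $h(x)$ and $h'(x)$ be the probabilities of no alarm given $\nu_1=x$. Lemma 1 and a shift of the fresh Laplace variable give

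$$h(x)\le h'(x-2\varepsilon_0),$$

$$1-h(x)\le1-h'(x+2\varepsilon_0)\le e^{80\ell\varepsilon_0}\big(1-h'(x-2\varepsilon_0)\big).$$

An epoch contains at most one alarm from client 1. Multiply these inequalities over its tests and integrate over $\nu_1$. Shifting $\nu_1$ by $2\varepsilon_0$ costs a further factor $e^{40\ell\varepsilon_0}$. There are at most $H$ epochs, so the ratio of the alarm factors is at most $e^{120H\ell\varepsilon_0}\le e^{\varepsilon/2}$.

**Aggregate factors.** Each log ratio lies in $[-a,a]$ and has conditional mean at most $2a^2$. By the Azuma–Hoeffding inequality, their sum is at most

$$2Ta^2+a\sqrt{6T\ell}\le\varepsilon/2$$

except with probability $e^{-3\ell}$.

The modified views are therefore $(\varepsilon,e^{-3\ell})$-close, since the same bounds hold in the opposite direction. Undoing the modifications gives additive error $O(e^{-3\ell})\le\delta$. ∎

### A.7 Proof of Theorem 4

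**Reduction to testing.** Put $k=\lfloor1/(5\varepsilon)\rfloor$ and $b=k\mu$, so that $\mu/(10\varepsilon)\le b\le1/5$. Any two $(\varepsilon_0,\delta_0)$-close laws arise from a private local algorithm on neighboring inputs. Replacing a client's law by a close one thus changes the output by at most $2\varepsilon$ in total variation.

Suppose two worlds $j\in\{0,1\}$ are joined by $k$ such replacements. Their output distance is at most $0.4$. No test can then be correct with probability $0.8$ in both worlds, even if it knows all parameters of the laws.

Our laws will be translates by independent base points $M_i\sim N(0,\beta^2I)$. A fixed orthogonal transformation of client $i$'s replays gives $\sqrt m\,\overline X_i$ and a $d\times(m-1)$ matrix $Z_i$ of contrasts, which does not depend on $M_i$. If $\widehat M$ is the output, write

$$\widehat M-\sum_iM_i=e+\xi,\qquad e=\widehat M-\sum_i\overline X_i,\qquad \xi=\sum_i(\overline X_i-M_i).$$

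Let $\beta\to\infty$. Up to $o(1)$ in total variation, the $\overline X_i$ are independent $N(0,\beta^2I)$ vectors, independent of the offsets $X-M_i$ and of the other parameters. We may therefore regard $e$ as the same randomized function of $(Z_i)_i$ in every world.

In the *null* experiment, $P_i=N(M_i,I)$ for all $i$. There, $\xi\sim N(0,\frac SmI)$ is independent of $e$. Accuracy and Anderson's inequality give $\Pr[\|\xi\|\le\alpha\sqrt d]\ge0.99-o(1)$. Consequently,

$$\alpha^2\ge S/m,\qquad \Pr\nolimits_{\rm null}[\|e\|\le2\alpha\sqrt d]\ge0.97. \tag{10}$$

The first inequality already proves the theorem if $b^2m$ is bounded by a constant. We therefore assume that $b^2m$ is sufficiently large. In both constructions below, a uniformly random client $J$ is special and the others keep their null laws.

**First construction: a hidden direction.** Let

$$\Lambda=c\min\{\sqrt{d/m},\,S/\log2d\}$$

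for a small constant $c$, and reset $\Lambda=0$ if this value is below 1. For a uniformly random unit vector $u$, take

$$P_J=N\big(M_J+jb\sqrt{1+\Lambda}\,u,\ I+\Lambda uu^\top\big).$$

The worlds are joined by $k$ shifts of Mahalanobis length $\mu$, each allowed by (F2). The variable $\langle u,\xi\rangle$ has mean $jb\sqrt{1+\Lambda}$ and variance $(S+\Lambda)/m\le2\alpha^2$.

We claim that $|\langle u,e\rangle|=O(\alpha)$ with probability at least $0.9$. If $\Lambda=0$, this follows from (10) because $u$ is independent of $e$.

Suppose $\Lambda\ge1$. Then $Z_J$ is a standard Gaussian matrix plus $\sqrt\Lambda\,ug^\top$, where $g\sim N(0,I_{m-1})$. Condition on $\|g\|=t$ with $t^2\le1000(m-1)$, an event of probability at least $0.999$. The second moment of the likelihood ratio against the null is

$$\mathbb E\exp\big(\Lambda\langle u,u'\rangle\langle g,g'\rangle\big)\le\mathbb E\exp\Big(\frac{\Lambda^2\langle g,g'\rangle^2}{2d}\Big)\le\Big(1-\frac{\Lambda^2t^4}{d(m-1)}\Big)^{-1/2}.$$

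Here primes denote independent copies. We used twice that a coordinate of a uniform unit vector in $\mathbb R^h$ is sub-Gaussian with variance proxy $1/h$. For small $c$, the unconditional law of $Z_J$ is thus within total variation $0.002$ of the null.

Let $\mathcal L(Z)$ be its likelihood ratio, and let $Q(Z)=\mathbb E[uu^\top\mid Z_J=Z]$. The posterior density of $u$ on the sphere is proportional to $\exp(u^\top Bu/2)$, where $B=\frac\Lambda{1+\Lambda}ZZ^\top$. In an eigenbasis of $B$, the matrix $Q$ is diagonal. Integration by parts along rotations in the $(x,y)$ coordinate plane gives

$$\mathbb E[u_x^2-u_y^2]=(B_{xx}-B_{yy})\,\mathbb E[u_x^2u_y^2].$$

Summing over $y\ne x$ yields $d\,\mathbb Eu_x^2-1\le\|B\|\,\mathbb Eu_x^2$. Hence $\|Q\|\le1/(d-\|B\|)$ whenever $\|B\|<d$.

Define

$$\mathcal G=\{Z:\mathcal L(Z)\le2,\ \|Z\|\le\sqrt d+\sqrt m+4\}.$$

The total variation bound and Gaussian concentration of the spectral norm give $\Pr[Z_J\in\mathcal G]\ge0.99$. On $\mathcal G$, for small $c$,

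$$\|Z\|^2\le d\big(1+35\sqrt{m/d}\big)\le d\Big(1+\frac1{2\Lambda}\Big),\qquad\text{so}\qquad \|Q(Z)\|\le\frac{4\Lambda}d.$$

Under the null, the matrices $A_i=\mathbf 1_{\mathcal G}(Z_i)\mathcal L(Z_i)Q(Z_i)$ are independent. They satisfy $\|A_i\|\le8\Lambda/d$ and $\mathbb EA_i\preceq I/d$. By (F5), $\mathbb E\|\frac1S\sum_iA_i\|\le3/d$. A change of measure now gives

$$\mathbb E\big[\langle u,e\rangle^2;\ Z_J\in\mathcal G,\ \|e\|\le2\alpha\sqrt d\big]=\mathbb E_{\rm null}\Big[e^\top\Big(\frac1S\sum_iA_i\Big)e;\ \|e\|\le2\alpha\sqrt d\Big]\le12\alpha^2.$$

Markov's inequality, (10) and the total variation bound prove the claim. Thresholding $\langle u,e+\xi\rangle$ would distinguish the worlds unless $b\sqrt{1+\Lambda}=O(\alpha)$. Therefore

$$\alpha^2=\Omega\big(b^2\min\{S/\log2d,\ 1+\sqrt{d/m}\}\big). \tag{11}$$

**Second construction: a hidden codebook.** Draw $N=1000m^2$ independent vectors $x_a\sim N(0,I)$. Give half of them the label $s_a=1$ and half the label $s_a=-1$. Let $P_J$ put mass $(1+jbs_a/2)/N$ on $M_J+x_a$. Linear interpolation of these masses joins the worlds in $k$ steps that are each $(\varepsilon_0,0)$-close.

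We test $\langle v,e+\xi\rangle$, where $v=\sum_as_ax_a$. Except with probability $0.001$, the $m$ sampled indices are distinct. Up to this error, the replays have the null distribution, and their labels are independent of them and i.i.d. with mean $jb/2$.

Let $\bar x$ and $\bar s$ be the averages of the sampled vectors and labels, and let $w$ be the vector of label contrasts. Then

$$v=m\bar s\,\bar x+Z_Jw+v_0,\qquad \xi=\bar x+\xi'.$$

Here $\mathbb Ew=0$ and $\operatorname{Cov}w\preceq I$. The vectors $\bar x\sim N(0,I/m)$, $v_0\sim N(0,(N-m)I)$ and $\xi'\sim N(0,\frac{S-1}mI)$ are independent of one another, of the labels, and of $((Z_i)_i,e)$.

By (10), the norms of $e+\xi$ and $e+\xi'$ are $O(\alpha\sqrt d)$ with probability at least $0.96$. Also, $\|\frac1S\sum_iZ_iZ_i^\top\|=O(m+d/S)$ with probability at least $0.99$. Take conditional second moments over $\bar x$, over $v_0$, and over $(J,w)$, respectively. With probability at least $0.9$, all three of the following bounds hold:

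$$|m\bar s\langle\bar x,e+\xi'\rangle|=O(\alpha\sqrt{md}),\qquad |\langle v_0,e+\xi\rangle|=O(\alpha m\sqrt d),$$

$$|\langle Z_Jw,e+\xi\rangle|=O\big(\alpha\sqrt{d(m+d/S)}\big).$$

The only remaining term of $\langle v,e+\xi\rangle$ is $\bar s\,m\|\bar x\|^2$, where $m\|\bar x\|^2\sim\chi_d^2$. With probability at least $0.95$, this term is $O(d/\sqrt m)$ in world 0 and $\Omega(bd)$ in world 1. Since $b\sqrt m$ is large, a threshold test succeeds unless

$$bd=O\big(\alpha\sqrt d\,(m+\sqrt{d/S})\big).$$

Thus $\alpha^2=\Omega(b^2\min\{S,d/m^2\})$. Combining this with (10), (11) and $b\ge\mu/(10\varepsilon)$ proves the theorem. ∎
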